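# CMFL Revisited: A Counterexample and a Short Proof of a Corrected Convergence Guarantee

Claude

*Autonomous unpublished manuscript*

***Abstract*—Communication-Mitigated Federated Learning (CMFL) withholds a client's update when too few of its signs match those of the previous global update. Its convergence theorem states that, for a convex loss, the regret is $O(\sum_t\eta_t)+O(1/\eta_T)+O(\sum_t v_t)$, where $\eta_t$ is the learning rate and $v_t$ the threshold. We show that this is false for the algorithm described in the text of the original paper, even when consecutive global updates are arbitrarily close. We then give a short proof of a corrected theorem, for convex losses, nonincreasing learning rates, and runs with bounded iterates and gradients. The correction is one extra term, which counts the updates that disagree with the previous global update in every coordinate. The original bound follows if there are no such updates, or if the required number of matching signs is rounded down. The proof uses one counting observation and one telescoping sum.**

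## I. Introduction

In Federated Learning (FL), clients train a shared model by sending updates to a server. To save communication, Wang, Wang and Li [1] proposed CMFL, in which a client uploads only if enough signs of its update match those of the previous global update. Their main theoretical result [1, Theorem 1] bounds the regret of this algorithm. Its proof is sketched as a comparison of two training runs, one with the filter and one without.

Is there a simpler proof of that theorem at full strength? The theorem rests on convexity and on an informal assumption that each global update predicts the next. If the latter means what is measured in [1], namely that consecutive global updates are close, then **the theorem is false, so no such proof exists**. We therefore prove a corrected statement. Our positive results assume a convex loss, nonincreasing learning rates and a bounded run.

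- **A counterexample (Proposition 1).** With two quadratic clients and the schedule recommended in [1], CMFL converges to the wrong model.
- **A short proof of the corrected bound (Theorem 1).** For arbitrary thresholds, the claimed bound holds after adding a term for updates that have no matching sign. No prediction assumption is needed. Rounding the threshold down removes the added term.
- **The original bound under stronger prediction (Theorem 2).** If each global update is close enough to the next average over *all* clients, the claimed bound holds for unmodified CMFL.

## II. Model and Background

### A. Federated Learning with CMFL

**Model training.** There are $D$ clients with differentiable losses $f_k:\mathbb R^N\to\mathbb R$. The global loss $f=\frac1D\sum_k f_k$ has a minimizer $x^*$. Training starts from a model $x_0$ and a vector $\bar u_0$. In iteration $t\ge1$, client $k$ takes one gradient step from the model it receives, producing
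$$u_{k,t}=-\eta_t\nabla f_k(x_{t-1}).$$

**Relevance test.** With $\operatorname{sgn}$ taking values in $\{-1,0,1\}$, the *relevance* of this update is
$$e_{k,t}=\frac1N\,\#\big\{j:\ \operatorname{sgn}(u_{k,t})_j=\operatorname{sgn}(\bar u_{t-1})_j\big\}.\tag{1}$$
The client withholds its update if $e_{k,t}<v_t$, where $v_t\ge0$. The server averages the others:
$$S_t=\{k:e_{k,t}\ge v_t\},\qquad \bar u_t=\frac1{|S_t|}\sum_{k\in S_t}u_{k,t},\qquad x_t=x_{t-1}+\bar u_t.\tag{2}$$
An average over an empty set is taken to be zero. Our $x_t$ is the $\tilde{\mathbf x}_t$ of [1]. Rule (2) follows the text of [1]. The pseudocode there prints the test in reverse, a case we treat in Sec. IV-C.

### B. Objectives

**The claimed bound.** Write
$$h_t=f(x_t)-f(x^*)\ge0,\qquad r_t=\|x_t-x^*\|,\qquad R_T=\sum_{t=1}^T h_t.$$
In finite-horizon form, [1, Theorem 1] claims
$$R_T=O\Big(\sum_{t=1}^T\eta_t\Big)+O\Big(\frac1{\eta_T}\Big)+O\Big(\sum_{t=1}^T v_t\Big).\tag{3}$$
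For the recommended schedule $\eta_t=\eta_0/\sqrt t$, $v_t=v_0/\sqrt t$, this gives $R_T/T\to0$. The prediction assumption is supported in [1] by measurements showing that
$$\Delta_t=\|\bar u_{t+1}-\bar u_t\|\,/\,\|\bar u_t\|\tag{4}$$
is small.

**Bounded runs.** We call a run *bounded* if there are $B,G>0$ such that
$$r_t\le B,\qquad\|\nabla f_k(x_t)\|\le G\qquad\text{for all }k\text{ and all }t\ge0.\tag{5}$$
These bounds are not stated in [1], but bounds of this kind are assumed in the analyses that precede it [3]–[5]. They supply the constants in (3).

### C. Related Work

**Regret analysis in distributed learning.** The telescoping argument for gradient descent with decreasing learning rates is due to Zinkevich [2]. Ho et al. [3], Dai et al. [4] and Gaia [5] extend it to delayed updates by comparing a worker's model with a reference sequence. In [4], the protocol itself keeps the two within $v_t$ of each other. The sketch in [1] has a similar form, although a threshold on signs enforces no such distance bound. The full proof is deferred to a technical report whose argument we have not been able to examine, so our comparisons are with the published sketch. We know of no other proof, and of no earlier counterexample.

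**Biased updates.** It is standard to charge the bias of a gradient estimate as an additive error; see [6, Theorem A.4] for convex losses and [7] for client dropout. Uneven participation is known to shift the limit of FL [8], and quadratic losses have been used to exhibit this [9]. Theorem 2 uses the idea of a proximal step with relative error [10] and a textbook recursion for gradient descent [11].

We claim none of these tools as new, and we prove every step we use. Our contribution is to apply them to the sign test, through Eq. (6) below, and to identify where (3) fails.

## III. Intuition and Challenges

### A. Intuition

A threshold that tends to zero seems to switch the filter off, after which CMFL is ordinary gradient descent. This is almost correct. Relevance is a multiple of $1/N$, so once $v_t\le1/N$, one matching sign is enough to pass. However, an update with no matching sign fails every positive threshold.

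### B. Challenges

**Can a client be excluded forever?** It can, because the remaining clients may keep producing the very direction that excludes it.

**Proposition 1 (Counterexample).** *Let $N\ge1$, $0<\eta_0<1$, $0<v_0\le1$ and $t_0\ge0$. Set $\eta_t=\eta_0/\sqrt{t+t_0}$ and $v_t=v_0/\sqrt{t+t_0}$. There is a bounded run of (2), with two strongly convex quadratic clients, such that*
$$\Delta_t\le\frac{2}{\sqrt{t+t_0}}\quad\text{for all }t\ge1,\qquad\text{and}\qquad \frac{R_T}{T}\to\frac12.$$
*In particular, (3) fails.*

*Proof.* Let $a=(1,\dots,1)/\sqrt N$ and
$$f_1(x)=\tfrac12\|x-a\|^2,\qquad f_2(x)=\tfrac12\|x+a\|^2.$$
Then $x^*=0$ and $h_t=\frac12\|x_t\|^2$. Take $x_0=-a/2$. Let $\bar u_0$ be any vector with positive entries, for instance the true first average update $\eta_1a/2$.

Suppose that $x_{t-1}=sa$ with $-1<s<1$ and that $\bar u_{t-1}$ has positive entries. The two updates are $\eta_t(1-s)a$ and $-\eta_t(1+s)a$, with relevance $1$ and $0$. Only the first is uploaded, and both suppositions persist. Writing $P_t=\prod_{i=1}^t(1-\eta_i)$, we obtain by induction
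$$\bar u_t=\tfrac32\eta_tP_{t-1}\,a,\qquad x_t=\big(1-\tfrac32P_t\big)a.$$
Thus (5) holds with $B=1$ and $G=2$, and
$$\Delta_t=1-(1-\eta_t)\frac{\eta_{t+1}}{\eta_t}\le\eta_t+\frac1{2(t+t_0)}\le\frac2{\sqrt{t+t_0}}.$$
Since $\sum_t\eta_t=\infty$, we have $P_t\to0$. Hence $x_t\to a$ and $h_t\to\frac12$, whereas the right side of (3) is $O(\sqrt T)$. ∎

The choice $t_0=0$ is the recommended schedule. A large $t_0$ makes every $\Delta_t$ as small as desired.

**Would measuring $\Delta_t$ reveal the failure?** It would not. From the same $x_0$, unfiltered FL makes the updates $\frac12\eta_tP_{t-1}a$, which have exactly the same $\Delta_t$. That run converges to $x^*$. The loss gap between the two runs therefore tends to $\frac12$ while $v_t\to0$. This gap is what the third part of the sketch in [1] would have to control.

## IV. A Short Convergence Proof

### A. Key Insight

**Counting withheld updates.** Let $p_t$ be the fraction of clients that withhold their update in iteration $t$. Let $z_t$ be the fraction whose relevance is zero. Then
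$$p_t\le Nv_t+z_t.\tag{6}$$
If $Nv_t>1$, this holds because $p_t\le1$. Otherwise, a withheld update has relevance below $1/N$, hence zero, and $p_t\le z_t$.

This is all we need to know about the relevance test.

### B. Convergence Guarantee

**Assumptions:** Throughout Sec. IV, $f$ is convex, $\eta_1\ge\eta_2\ge\dots>0$, and the run satisfies (5). The thresholds $v_t\ge0$ and the vector $\bar u_0$ are arbitrary.

**Theorem 1 (Corrected Convergence Guarantee).** *Under these assumptions, for every $T\ge1$,*
$$R_T\le G^2\sum_{t=1}^T\eta_t+\frac{B^2}{\eta_T}+2GBN\sum_{t=1}^Tv_t+2GB\sum_{t=1}^Tz_t.\tag{7}$$
*In particular, (3) holds if every client update shares at least one sign with the previous global update.*

Two remarks precede the proof.

1) *Rounding down removes the last term.* CMFL requires $\lceil Nv_t\rceil$ matching signs. Suppose it requires $\lfloor Nv_t\rfloor$ instead. Then nothing is withheld when $Nv_t<1$, so (6) improves to $p_t\le Nv_t$. The proof below then gives (7) without its last term, with no condition on signs.

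2) *The recommended schedule has the claimed rate when zero relevance is rare.* For $\eta_t=\eta_0/\sqrt t$ and $v_t=v_0/\sqrt t$, we get $R_T/T=O(1/\sqrt T)$ whenever $\sum_{t\le T}z_t=O(\sqrt T)$.

*Proof.* Fix $t$. Let $m$ and $m'$ be the averages of $\nabla f_k(x_{t-1})$ over the uploading and the withholding clients, respectively. Both have norm at most $G$, and
$$x_t=x_{t-1}-\eta_tm,\qquad \nabla f(x_{t-1})=m+p_t(m'-m).$$
By convexity, and then by expanding $r_t^2=\|x_{t-1}-x^*-\eta_tm\|^2$,
$$h_{t-1}\le\langle m,\,x_{t-1}-x^*\rangle+2GBp_t\le\frac{r_{t-1}^2-r_t^2}{2\eta_t}+\frac{G^2\eta_t}2+2GBp_t.\tag{8}$$
Since $1/\eta_t$ is nondecreasing and $r_t\le B$,
$$\sum_{t=1}^T\frac{r_{t-1}^2-r_t^2}{\eta_t}\le\frac{r_0^2}{\eta_1}+\sum_{t=1}^{T-1}r_t^2\Big(\frac1{\eta_{t+1}}-\frac1{\eta_t}\Big)\le\frac{B^2}{\eta_T}.\tag{9}$$
Sum (8) over $1\le t\le T$ and apply (9) and (6). Adding the last loss, $h_T\le GB\le\frac12(G^2\eta_T+B^2/\eta_T)$, and dropping $h_0\ge0$ gives (7). ∎

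### C. Other Readings of the Original Statement

**Predicting the average of all clients.** The prediction assumption of [1] could instead mean that $\bar u_t$ approximates the next *unfiltered* average,
$$w_{t+1}=\frac1D\sum_ku_{k,t+1}=-\eta_{t+1}\nabla f(x_t).$$
This does not follow from small $\Delta_t$: in Proposition 1, $w_{t+1}$ and $\bar u_t$ eventually point in opposite directions. Under this reading, the original bound needs no condition on signs.

**Theorem 2.** *Under the assumptions of Sec. IV-B, suppose that $\|w_{t+1}-\bar u_t\|\le\delta_t\|\bar u_t\|$ for all $t\ge1$.*

*(a) For every $T\ge1$,*
$$R_T\le GB+\frac{B^2}{2\eta_T}+\frac{B^2}2\sum_{t=1}^{T-1}\frac{\delta_t^2}{\eta_{t+1}}.$$
*Hence (3) holds whenever $\delta_t^2=O\big(\eta_{t+1}(\eta_t+v_t)\big)$.*

*(b) If $\delta_t\le1$ for all $t$, then $h_T\le4B^2/(T\eta_{T+1})$ for all $T\ge1$. If also $\eta_t=\eta_0t^{-\alpha}$ with $0<\alpha\le1$, then $R_T\le8B^2/(\alpha\eta_T)$, so (3) holds.*

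*Proof.* (a) By convexity, and by expanding $r_{t-1}^2=\|x_t-x^*-\bar u_t\|^2$,
$$\begin{aligned}\eta_{t+1}h_t&\le-\langle\bar u_t,\,x_t-x^*\rangle+\delta_tB\|\bar u_t\|\\&=\tfrac12\big(r_{t-1}^2-r_t^2-\|\bar u_t\|^2\big)+\delta_tB\|\bar u_t\|\le\tfrac12\big(r_{t-1}^2-r_t^2+\delta_t^2B^2\big).\end{aligned}$$
Divide by $\eta_{t+1}$ and sum over $1\le t<T$, using (9) with the rates $\eta_2,\dots,\eta_T$. Then add $h_T\le GB$, which is absorbed into (3) as before.

(b) Squaring the hypothesis gives $\|w_{t+1}\|^2\le2\langle w_{t+1},\bar u_t\rangle$. Applying convexity in the first and last steps,
$$h_{t-1}-h_t\ge\frac{\langle w_{t+1},\bar u_t\rangle}{\eta_{t+1}}\ge\frac{\eta_{t+1}}2\|\nabla f(x_t)\|^2\ge\frac{\eta_{t+1}h_t^2}{2B^2}.$$
Fix $T$ and put $b_t=\eta_{T+1}h_t/(2B^2)$, so that $b_t+b_t^2\le b_{t-1}$ for $1\le t\le T$. We have $b_1\le2$, because $\eta_2h_1\le B\|w_2\|\le2B\|\bar u_1\|\le4B^2$. Since $\frac2{t-1}\le\frac2t+\frac4{t^2}$ for $t\ge2$, induction gives $b_t\le2/t$. At $t=T$ this is the first claim.

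For $\eta_t=\eta_0t^{-\alpha}$ we have $\eta_{t+1}\ge\eta_t/2$, so $h_t\le8B^2t^{\alpha-1}/\eta_0$. The second claim follows from $\sum_{t\le T}t^{\alpha-1}\le T^\alpha/\alpha$. ∎

**The test as printed.** The pseudocode of [1] uploads when $e_{k,t}<v_t$. Suppose this rule is used and $\|\bar u_t-\bar u_{t-1}\|<\|\bar u_{t-1}\|$ for all $t\ge1$. Then $\langle\bar u_t,\bar u_{t-1}\rangle>0$, so some uploaded update shares a sign with $\bar u_{t-1}$. This forces $v_t>1/N$, and so
$$R_T\le GBT\le GBN\sum_{t=1}^Tv_t.$$
Thus (3) holds, but thresholds tending to zero are impossible and no convergence follows. We therefore regard the printed test as a misprint.

## V. Evaluation

### A. Simplicity

The sketch in [1] introduces a second training run, splits the regret into three parts, and must estimate the loss that accumulates between the two runs. The proof of Theorem 1 compares two averages of gradients *at the same point*. It needs no second run, no drift estimate and no prediction assumption, and its entire analysis of the relevance test is the two-case argument for (6). What remains is the computation of [2] for plain gradient descent, which is the special case $v_t=0$ of the theorem.

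### B. Tightness

**The last term of (7) cannot be omitted.** In Proposition 1, $z_t=\frac12$ for every $t$, so $R_T\sim\sum_{t\le T}z_t$. The other three terms are $O(\sqrt T)$.

**The factor $N$ is necessary.** Let $N\ge2$ and take the example of Proposition 1 in dimension $N-1$. Append a coordinate on which no loss depends and in which $x_0$, $\bar u_0$ and $x^*$ vanish. Use the constant threshold $v_t=2/N$. The two relevances are now $1$ and $1/N$, so $z_t=0$ and the run is unchanged. Since $R_T/T\to\frac12$ and the learning-rate terms are $o(T)$, the coefficient of $\sum_tv_t$ must be at least $N/4$. Theorem 1 gives $4N$.

**Boundedness cannot simply be dropped from Theorem 1.** Take one client with $f(y,y')=y^4/4$, and let $x_0=(2,0)$, $\bar u_0=0$, $\eta_t=1/\sqrt t$ and $v_t=1/(2\sqrt t)$. The second sign always matches, so $z_t=0$ and nothing is withheld. The first coordinate obeys $y_t=y_{t-1}(1-y_{t-1}^2/\sqrt t)$. By induction $|y_t|\ge2^{t+1}$, so the regret grows at least exponentially.

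## VI. Conclusion

Convexity and slowly varying global updates do not make CMFL converge, because a client that disagrees in every sign can be excluded forever. For convex losses, nonincreasing learning rates and bounded runs, such total disagreement is the only obstruction to the regret bound of [1]. A short argument accounts for it, and rounding the required number of matching signs down eliminates it.
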